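# Complexity Dichotomies for the Least-Squares Fit of a Block Template, with an Application to Additive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Hansen and Meyer proved that the least-squares fit of a nonnegative similarity matrix by one weighted cluster can be computed in polynomial time. We ask for which other patterns this remains true. A pattern, or template, is a fixed symmetric nonnegative integer matrix $B$ of order at least 2 with distinct rows. The objects are assigned to its classes and one common weight is fitted. Among 0–1 templates the single cluster is the only easy case: all others are strongly NP-hard. Other templates can be easy. When the diagonal of the data is fitted too, a two-class template is polynomial if $B_{12}$ lies between the geometric and arithmetic means of $B_{11}$ and $B_{22}$, and strongly NP-hard otherwise. For any number of classes we prove such a dichotomy for all templates whose mixed differences are nonzero. The easy ones are the monotone supermodular templates that satisfy a reverse Cauchy–Schwarz inequality. When the diagonal is ignored, the same classification holds outside the equality case of this inequality, a case that we settle for two classes. Finally, additive clustering with $m$ clusters is strongly NP-hard for every fixed $m\ge2$, which answers a question of Hansen and Meyer.

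**Keywords** 0–1 fractional programming • Supermodular function • Complexity dichotomy • Block model • Additive clustering

## 1 Introduction

The subject of this paper is the fitting problem

$$\mathrm{FIT}(B)\qquad \min_{t\in\{1,\dots,q\}^n,\ w\ge0}\ \sum_{i\ne j}\big(s_{ij}-wB_{t_it_j}\big)^2,$$

whose input is a symmetric nonnegative rational $n\times n$ matrix $S=(s_{ij})$. The *labeling* $t$ assigns each of $n$ objects to one of $q$ classes, which may be empty. The *template* $B$ is fixed. It is a symmetric $q\times q$ matrix of nonnegative integers, with $q\ge2$ and distinct rows $B_1,\dots,B_q$. (Rational entries can be scaled, and classes with equal rows can be merged.) We write $\mathrm{FIT}^+(B)$ for the variant whose sum also contains the terms $i=j$.

For the *single-cluster template* $\left(\begin{smallmatrix}0&0\\0&1\end{smallmatrix}\right)$, $\mathrm{FIT}(B)$ is the additive clustering problem ADCLUS(1). Hansen and Meyer [10] solved it in polynomial time by writing it as the maximization of a supermodular function divided by a concave one. Every template leads to a similar ratio, so one may ask how far their result extends. Among 0–1 patterns it does not extend at all, unless P = NP.

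**Theorem 1.** *Let $B$ be a 0–1 template that is not, up to the order of its classes, the single-cluster template. Then $\mathrm{FIT}(B)$ and $\mathrm{FIT}^+(B)$ are strongly NP-hard.*

With other entries there is a whole region of easy templates, and the single cluster lies at a corner of it.

**Theorem 2.** *Let $q=2$ and $B_{11}\le B_{22}$. Problem $\mathrm{FIT}^+(B)$ is solvable in polynomial time if*

$$\sqrt{B_{11}B_{22}}\ \le\ B_{12}\ \le\ \tfrac12(B_{11}+B_{22}). \tag{1}$$

*Problem $\mathrm{FIT}(B)$ is solvable in polynomial time if (1) holds with its first inequality strict, or if $B_{11}=B_{12}=0$. In all other cases the respective problem is strongly NP-hard.*

To describe the region for more classes, let $e_1,\dots,e_q$ be the unit vectors, and let $\mathcal D$ be the cone generated by the vectors $d^a=e_{a+1}-e_a$ for $1\le a<q$. Let $C$ be the matrix with entries $C_{ab}=(B_{ab})^2$, and put

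$$\Delta(p,d)=(d^TCp)^2-(d^TCd)(p^TCp).$$

We consider three conditions:

(T1) $B_1\le B_2\le\dots\le B_q$ entrywise;

(T2) $(d^a)^TBd^b\ge0$ for all $a,b$, that is, $B$ is supermodular;

(T3) $\Delta(p,d)\ge0$ for all $p\ge0$ and all $d\in\mathcal D$.

Condition (T3) says that $\sqrt{p^TCp}$ is concave in the directions that move objects to higher classes. It holds *strictly* if $\Delta(p,d)>0$ whenever such $p$ and $d$ are both nonzero. A template is *nondegenerate* if its mixed differences are nonzero:

$$B_{ar}+B_{br'}\ne B_{ar'}+B_{br}\qquad\text{whenever } a\ne b \text{ and } r\ne r'.$$

This excludes only finitely many hyperplanes. Our main result is:

**Theorem 3.** *Let $B$ be a nondegenerate template.*

*a) If some order of the classes satisfies (T1)–(T3), then $\mathrm{FIT}^+(B)$ is solvable in polynomial time. So is $\mathrm{FIT}(B)$ if (T3) holds strictly.*

*b) If no order satisfies (T1)–(T3), then $\mathrm{FIT}(B)$ and $\mathrm{FIT}^+(B)$ are strongly NP-hard.*

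Another way to go beyond one cluster is to use $m$ clusters, each with its own weight. The complexity of this problem, ADCLUS($m$), is left open in [10].

**Theorem 4.** *ADCLUS($m$) is strongly NP-hard for every fixed $m\ge2$.*

Section 2 gives definitions and reviews earlier work. The algorithm is in Sect. 3. Section 4 derives two sufficient conditions for NP-hardness, from which Sect. 5 obtains Theorems 1–3. Theorem 4 is proved, independently of the rest, in Sect. 6. Section 7 discusses examples and limitations, and Sect. 8 concludes.

## 2 Definitions and Related Works

### 2.1 The Fractional Programming Formulation

We treat both variants together, with $\theta=1$ for FIT and $\theta=0$ for $\mathrm{FIT}^+$. Let $\bar C$ be the vector of diagonal entries of $C$, let $\mathbf 1$ be the all-ones vector, and let $k(t)=\sum_i e_{t_i}$ be the vector of class sizes. Summing over the ordered pairs that the problem counts, define

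$$v(t)=\sum s_{ij}B_{t_it_j},\qquad Q(t)=\sum C_{t_it_j}=k(t)^TCk(t)-\theta\,\bar C^Tk(t).$$

For fixed $t$ the best weight is $v(t)/Q(t)$, and the resulting loss is $\sum s_{ij}^2-v(t)^2/Q(t)$, with the convention $0/0=0$. Both problems therefore ask to maximize $v^2/Q$.

### 2.2 Supermodularity and Minimum Cuts

Labelings are ordered coordinatewise, with minimum $\wedge$ and maximum $\vee$. Assume (T2), and let $F$ be a nonnegative multiple of $v(t)$ plus a linear function of $k(t)$. Then $F$ is *supermodular*:

$$F(t)+F(t')\le F(t\wedge t')+F(t\vee t').$$

In the binary variables indicating the events $t_i>a$, the function $F$ is quadratic and its products have nonnegative coefficients. Its maximum and its greatest maximizer can be found by one minimum cut computation in a network with $n(q-1)+2$ nodes [13].

### 2.3 NP-Hard Problems

We use the NP-hardness of the maximum clique, maximum cut and minimum bisection problems in unweighted graphs [7, 8]. We also use the theorem of Hell and Nešetřil [11]: for each fixed loopless non-bipartite graph $H$, it is NP-complete to decide whether a graph has a homomorphism to $H$. Input graphs are assumed to be larger than any fixed constant.

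### 2.4 Earlier Work

Additive clustering is due to Shepard and Arabie [14]. Prescribed block patterns are also used in network analysis, notably in the core–periphery models of Borgatti and Everett [1]; see Choi [3] for a semidefinite relaxation for structured block models.

The closest work is [10], from which we take the use of supermodularity together with concavity. Fujishige and Iwata [5] minimize a submodular function plus a concave function of a positive linear form. Kawase and Miyauchi [12] maximize the weight of a subgraph divided by a function of its size. They give polynomial algorithms for concave size functions and prove NP-hardness for a convex one built from the instance. In our problem the same fixed matrix determines both numerator and denominator, so a reduction cannot choose the denominator.

Maximizing $v$ alone is a finite-valued constraint satisfaction problem, a class for which Thapper and Živný [15] proved a dichotomy. That problem is trivial whenever a largest entry of $B$ is on the diagonal, so it does not explain most of our hardness results. Çela, Deineko and Woeginger [2] study block patterns with prescribed class sizes, in which case $Q$ is constant. We know of no earlier classification of templates for the least-squares problem with a free weight.

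## 3 A Polynomial Algorithm

### 3.1 Description

Scale $S$ to be integral. We may assume that some counted entry is positive. Put

$$C'=C-\frac{\theta}{2n}\big(\bar C\mathbf 1^T+\mathbf 1\bar C^T\big),$$

so that $Q(t)=k(t)^TC'k(t)$. For a vector $k$ of class sizes and an integer $V$, let

$$F_{k,V}(t)=(k^TC'k)\,v(t)-V\,k(t)^TC'k .$$

ALGORITHM TEMPLATE_FIT

*Step 1.* For each nonnegative integer vector $k$ with sum $n$, find by binary search the least integer $V\in[0,v(q,\dots,q)]$ with $\max_tF_{k,V}(t)\le0$. If it exists, record the greatest maximizer of $F_{k,V}$.

*Step 2.* Return a recorded labeling with the largest value of $v^2/Q$.

### 3.2 Correctness

The proof compares an optimal labeling only with labelings above or below it. It then uses the standard fact that such comparisons suffice for a supermodular function (see [4]). This is why concavity is needed only along $\mathcal D$.

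**Proposition 1.** *If a template satisfies (T1)–(T3), then $\mathrm{FIT}^+(B)$ is solvable in polynomial time. So is $\mathrm{FIT}(B)$ if (T3) holds strictly.*

*Proof.* We first show that, for all large $n$, the matrix $C'$ is nonnegative and satisfies (T3) in place of $C$. Instances of bounded $n$ are solved by enumeration.

There is nothing to show if $\theta=0$. Let $\theta=1$. We may restrict $p$ to the unit simplex and $d$ to the convex hull of the $d^a$. By compactness, the strict inequality persists for $C'$, which tends to $C$. Moreover $B_{12}>0$, since otherwise $B_{11}=0$ and $\Delta(e_1,d^1)=0$. By (T1) all off-diagonal entries of $C$ are then positive, so $C'\ge0$ for large $n$.

In particular $F_{k,V}$ is nonincreasing in $V$, which justifies the binary search.

Let $t^*$ be optimal, with class sizes $k^*$ and values $v^*,Q^*>0$. If $t\ge t^*$ or $t\le t^*$, then $d=k(t)-k^*$ lies in $\mathcal D$ or $-\mathcal D$. Hence

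$$\big(k(t)^TC'k^*\big)^2-Q(t)Q^*=(d^TC'k^*)^2-(d^TC'd)\,Q^*\ge0 .$$

Together with the optimality of $t^*$, this gives

$$Q^*v(t)\ \le\ v^*\sqrt{Q(t)Q^*}\ \le\ v^*\,k(t)^TC'k^*. \tag{2}$$

Thus $F=F_{k^*,v^*}$ vanishes at $t^*$ and is nonpositive on all labelings comparable with $t^*$. For an arbitrary $t$,

$$F(t)\le F(t\wedge t^*)+F(t\vee t^*)-F(t^*)\le0 .$$

Since $F_{k^*,V}(t^*)>0$ for $V<v^*$, Step 1 finds $V=v^*$ when $k=k^*$. The recorded labeling $\hat t$ satisfies $\hat t\ge t^*$ and $F(\hat t)=0$, so (2) holds with equality at $\hat t$. By (T1), $Q(\hat t)\ge Q^*>0$. Therefore $\hat t$ is optimal.

The algorithm performs $O(n^{q-1})$ binary searches, each consisting of polynomially many minimum cut computations. ∎

## 4 Sufficient Conditions for NP-Hardness

Fix a vector $p$ of $q$ positive integers. Put $P=p^TCp>0$ and $\langle x,y\rangle_p=\sum_rp_rx_ry_r$, with norm $\|\cdot\|_p$. For $\sigma\in\mathbb R^q$, let $L(\sigma)$ be the set of classes $a$ that minimize $\|\sigma-B_a\|_p$.

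### 4.1 Anchored Instances

Fix a finite set of nonnegative rational vectors, called *profiles*. Implied constants depend only on $B$, $p$ and this set. An *anchored instance* with parameters $N,f,K\ge1$ has $Np_r$ *anchors* of each class $r$, and $f$ *free objects*. Each free object $i$ has a profile $\sigma^i$. The similarities are as follows:

- between anchors of classes $r$ and $r'$, the diagonal included, the similarity is $B_{rr'}$;
- between a free object $i$ and an anchor of class $r$, it is within $K/N$ of $\sigma^i_r$;
- between free objects it lies in $[0,K]$, and it is zero on the diagonal.

A labeling is *normal* if it gives each anchor its own class and each free object $i$ a class in $L(\sigma^i)$.

**Lemma 1.** *If $K^2f/N$ is below a suitable positive constant, then every optimal labeling is normal, up to a permutation of the classes that preserves $B$.*

*Proof.* We write $o(1)$ for quantities that tend to zero with $K^2f/N$. A normal labeling with $w=1$ has loss $O(Nf+K^2f^2)=O(Nf)$.

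Let $(t,w)$ be optimal, and let $\pi(r)$ be a most frequent label among the anchors of class $r$. At least $N/q$ of them carry this label; call them regular. Any two classes, equal or not, provide $\Omega(N^2)$ pairs of regular anchors. Hence

$$|B_{rr'}-wB_{\pi(r)\pi(r')}|=O(\sqrt{f/N})=o(1)\qquad\text{for all }r,r'.$$

As the rows of $B$ are distinct, $\pi$ is injective and so is a permutation. Comparing largest entries gives $w=1+o(1)$. By integrality, $\pi$ preserves $B$. We may therefore assume that $\pi$ is the identity.

An anchor of class $r$ with a label $a\ne r$ incurs a loss $\Omega(N)$ against the regular anchors of any class $r'$ with $B_{ar'}\ne B_{rr'}$. Thus only $O(f)$ anchors are mislabeled.

Now take any object, and let $\sigma$ be its profile, or $B_r$ if it is an anchor of class $r$. Keep $w$ and all other labels fixed. As a function of its label $a$, the terms of the loss that involve this object sum to

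$$2N\|\sigma-B_a\|_p^2+O\big(N|w-1|+K^2f\big)=2N\big(\|\sigma-B_a\|_p^2+o(1)\big).$$

Its label must therefore lie in $L(\sigma)$. Finally, $L(B_r)=\{r\}$. ∎

For a normal labeling, let $z$ be the vector of class sizes of the free objects, and let $Q_0=N^2P-\theta N\bar C^Tp$. Then

$$Q=Q_0+2Nz^TCp+z^TCz-\theta\bar C^Tz .$$

**Lemma 2.** *In the setting of Lemma 1, suppose that a normal labeling has $v=Q_0+N(z^TCp+\gamma)+Y$, where $\gamma=O(f)$ and $Y=O(Kf^2)$. Then*

$$\frac{v^2}{Q}=Q_0+2N\gamma+2Y+\frac{\Psi}{P}+O\Big(\frac{K^2f^4}{N}\Big),$$

*where $\Psi=(\gamma-z^TCp)^2-P\,(z^TCz-\theta\bar C^Tz)$.*

*Proof.* Substitute into the identity $v^2/Q=2v-Q+(v-Q)^2/Q$. In the last term use $v-Q=N(\gamma-z^TCp)+O(Kf^2)$ and $Q=N^2P\,(1+O(f/N))$. ∎

### 4.2 An Auxiliary Problem

For $a\neq b$, call $e_b-e_a$ a *$p$-move* if

$$\langle B_c-B_a,\ B_c-B_b\rangle_p>0\qquad\text{for all }c\notin\{a,b\}. \tag{3}$$

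Equivalently, $L\big(\tfrac12(B_a+B_b)\big)=\{a,b\}$. Such pairs are the edges of the Gabriel graph [6] of the rows of $B$. The negative of a $p$-move is a $p$-move.

The $p$-moves span the space of vectors with sum zero. Indeed, if (3) fails for $c$, then $B_c$ is strictly closer to both $B_a$ and $B_b$ than they are to each other. By induction on the distance, every $e_b-e_a$ is a sum of $p$-moves.

The input of the following problem consists of $p$-moves $d_1,\dots,d_f$ and of integers $h_i$ and $J_{ij}\ge0$ written in unary:

$$\mathrm{AUX}(p)\qquad\max_{x\in\{0,1\}^f}A(x)=\sum_ih_ix_i+\sum_{i<j}J_{ij}\,(d_i^TBd_j)\,x_ix_j+\Delta\Big(p,\sum_ix_id_i\Big).$$

**Proposition 2.** *$\mathrm{AUX}(p)$ reduces in polynomial time to each of $\mathrm{FIT}(B)$ and $\mathrm{FIT}^+(B)$, with polynomially bounded integer similarities.*

*Proof.* Write $d_i=e_{b_i}-e_{a_i}$, and create a free object $i$ with profile $\sigma^i=\frac12(B_{a_i}+B_{b_i})$. Normal labelings correspond to vectors $x$, where $x_i=1$ means $t_i=b_i$. Then $z=\sum_ie_{a_i}+\sum_ix_id_i$.

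Put $\gamma=\sum_i\langle B_{a_i},B_{b_i}\rangle_p$. If the similarities between free objects and anchors equal the profiles, they contribute to $v$ the amount

$$N\sum_i\langle B_{a_i}+B_{b_i},B_{t_i}\rangle_p=N(z^TCp+\gamma).$$

Expanding in $x$ gives

$$\Psi=\text{const}+\sum_ih_i'x_i+\Delta\Big(p,\sum_ix_id_i\Big),$$

$$\sum_{i<j}J_{ij}B_{t_it_j}=\text{const}+\sum_ih_i''x_i+\sum_{i<j}J_{ij}(d_i^TBd_j)x_ix_j,$$

where $h_i'$ and $h_i''$ are polynomially bounded integers that do not depend on $N$.

Give the free objects $i<j$ the similarity $J_{ij}/(4P)$. For each $i$ choose a class $r_i$ with $(Bd_i)_{r_i}\ne0$; then $\sigma^i_{r_i}\ge\frac12$. To the similarity between $i$ and each anchor of class $r_i$, add $\eta_i/(Np_{r_i})$, where

$$\eta_i=\frac{h_i-h_i'-h_i''}{4P\,(Bd_i)_{r_i}} .$$

Let $K\ge1$ bound all $J_{ij}$ and $|\eta_i|$. For large $N$ the similarities are nonnegative, and Lemma 2 applies with

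$$Y=\frac1{2P}\sum_{i<j}J_{ij}B_{t_it_j}+2\sum_i\eta_iB_{t_ir_i}.$$

By construction $2PY+\Psi=\text{const}+A(x)$. Therefore

$$P\,v^2/Q=\text{const}+A(x)+O(K^2f^4/N).$$

Choose a polynomially bounded $N$ for which Lemma 1 applies and the error is less than $\frac12$ in absolute value. Since $A$ is integral, an optimal labeling yields a maximizer of $A$. The similarities have a common denominator $O(N)$, which we clear. ∎

### 4.3 Two Criteria

Scaling $p$ changes neither the $p$-moves nor the sign of $\Delta(p,d)$, so $p$ may now be any positive rational vector. Moves may be repeated in the following statement.

**Proposition 3.** *$\mathrm{FIT}(B)$ and $\mathrm{FIT}^+(B)$ are strongly NP-hard if one of the following holds for some positive rational $p$:*

*(H1) There is a $p$-move $d$ with $d^TBd<0$, or there are $p$-moves $d_0,d_1,d_2$ with $d_0^TBd_1>0$, $d_0^TBd_2>0$ and $d_1^TBd_2<0$.*

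*(H2) There are $p$-moves $d_0,\dots,d_l$, with $l\ge1$ and $d_0^TBd_j>0$ for all $j\ge1$, such that some nonnegative combination $d$ of them has $\Delta(p,d)<0$.*

*Proof.* Let $x,x'$ be variables of $\mathrm{AUX}(p)$ with moves $d',d''$, and let $M\ge0$ be an integer. We may include in $A$ the term $M(d'^TBd'')(2xx'-x-x')$, which we call a *link of strength $M$*. It equals $-M\,d'^TBd''$ if $x\ne x'$, and zero otherwise. If $d'^TBd''>0$, such a link *ties* the two variables, provided that $M$ exceeds the total range of all terms that are not ties. Tied variables are equal in every optimal solution.

Let $G$ be a graph with $g$ vertices and edge set $E$.

Assume (H1). In the first case, take one variable with move $d$ for each vertex, and link adjacent vertices. In the second case, take three variables with moves $d_0,d_1,d_2$ for each vertex, and tie the first to the other two. For each edge, link the $d_1$-variable of one end to the $d_2$-variable of the other. In both cases give the edge links strength $g^3$. Every cut edge then earns the same reward, which is at least $g^3$, while the $\Delta$-term is $O(g^2)$. An optimal solution gives a maximum cut.

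Assume (H2), and let $g$ be even. By continuity and homogeneity we may take $d=\sum_jn_jd_j$ with positive integers $n_j$. Let $R=1+(d_0^TBd_1)|E|$. For each vertex take a group with $Rn_j$ variables of move $d_j$, for $0\le j\le l$. Within each group, tie every variable of index $0$ to every variable of index $j\ge1$. All variables of a group are then equal.

If $X$ is the set of vertices whose groups have value 1, the $\Delta$-term is $\Delta(p,d)R^2|X|^2$. A linear term on one variable of each group turns it, up to a constant, into

$$\Delta(p,d)\,R^2\,(|X|-g/2)^2 .$$

For each edge, add a link of strength 1 between a $d_0$-variable of one end and a $d_1$-variable of the other. Since $\Delta(p,d)\le-1$, the choice of $R$ forces $|X|=g/2$. An optimal solution gives a minimum bisection.

All numbers are polynomially bounded, so Proposition 2 completes the proof. ∎

## 5 Classification of Templates

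We shall often put almost all anchors into one class $r$. Write $p^{r,\varepsilon}=e_r+\varepsilon\mathbf 1$, with $\varepsilon>0$ small and rational.

**Lemma 3.** *The following hold for all sufficiently small $\varepsilon$.*

*a) If two rows agree in column $r$, then some $a\ne b$ with $B_{ar}=B_{br}$, independent of $\varepsilon$, give a $p^{r,\varepsilon}$-move $e_b-e_a$.*

*b) If column $r$ is nonzero, $(Cd)_r=0$ and $d^TCd>0$, then $\Delta(p^{r,\varepsilon},d)<0$.*

*Proof.* a) Among the pairs of rows that agree in column $r$, choose $B_a,B_b$ at minimum Euclidean distance. If $B_{cr}\ne B_{ar}$, the left side of (3) is at least $1-O(\varepsilon)$. Otherwise it is $\varepsilon$ times the Euclidean inner product. That product is positive, since otherwise $B_c$ would be closer to $B_a$ than $B_b$ is.

b) For $p=p^{r,\varepsilon}$ we have $(d^TCp)^2=O(\varepsilon^2)$ and $p^TCp\ge2\varepsilon$. ∎

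### 5.1 Nondegenerate Templates

The criteria (H1) and (H2) involve only the pairs of classes that are moves for some $p$. The next result shows that, as $p$ varies, these pairs detect every violation of (T1)–(T3).

**Proposition 4.** *If $B$ is nondegenerate and neither (H1) nor (H2) holds for any $p$, then some order of the classes satisfies (T1)–(T3).*

*Proof.* Let $d=e_b-e_a$ be a $p$-move. Nondegeneracy and the failure of (H1) give $B_{aa}+B_{bb}>2B_{ab}$, and hence $B_{aa}^2+B_{bb}^2>2B_{ab}^2$. Using also the failure of (H2) with $d_0=d_1=d$, we get

$$d^TBd>0,\qquad d^TCd>0,\qquad\Delta(p,d)\ge0\qquad\text{for every $p$-move }d. \tag{4}$$

*Step 1: the entries of a nonzero column are distinct.* Otherwise the two parts of Lemma 3 contradict (4).

*Step 2: any two rows are comparable.* Suppose not. Then some columns $r,r'$, with entries $x_c=B_{cr}$ and $y_c=B_{cr'}$, contain an *inversion*: a pair $(a,b)$ with $x_a<x_b$ and $y_a>y_b$. Both columns are nonzero, so the $x_c$ are distinct, and so are the $y_c$. Choose an inversion of these columns that minimizes

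$$\psi(a,b)=\frac{x_by_a-x_ay_b}{x_a+x_b+y_a+y_b}>0 .$$

Put $\alpha=y_a^2-y_b^2>0$, $\beta=x_b^2-x_a^2>0$, $p^0=\alpha e_r+\beta e_{r'}$ and $d=e_b-e_a$. Then $d^TCp^0=0$.

We claim that (3) holds for the weights $p^0$. Otherwise some point $Z_c=(x_c,y_c)$ with $c\ne a,b$ lies in the ellipse

$$\mathcal E:\quad\alpha(x-x_a)(x-x_b)+\beta(y-y_a)(y-y_b)\le0 .$$

Both products are nonzero at $Z_c$, so one is negative. Hence $x_a<x_c<x_b$ or $y_b<y_c<y_a$. In either case, one of $(a,c)$ and $(c,b)$ is an inversion. Exchanging the two columns and the names $a,b$ if necessary, assume that $(a,c)$ is.

The point $Z_b$ is on the boundary of $\mathcal E$. The normal there is $\big(\alpha(x_b-x_a),\,\beta(y_b-y_a)\big)$, which is orthogonal to $Z_a+Z_b$. So the tangent at $Z_b$ passes through $-Z_a$. The affine function

$$\ell(x,y)=xy_a-x_ay-\psi(a,b)\,(x+y+x_a+y_a)$$

vanishes at $Z_b$ and $-Z_a$, and is negative at $Z_a\in\mathcal E$. Its zero set is therefore this tangent, and $\ell<0$ on $\mathcal E\setminus\{Z_b\}$. But $\ell(Z_c)<0$ means $\psi(a,c)<\psi(a,b)$. This contradiction proves the claim.

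By continuity, $d$ is a $p$-move for $p=p^0+\varepsilon\mathbf 1$ and small $\varepsilon$. In particular $d^TCd>0$. Also $(p^0)^TCp^0>0$, because $B_{rr}\ne B_{r'r}$ by Step 1. Thus $\Delta(p^0,d)<0$, and so $\Delta(p,d)<0$ for small $\varepsilon$. This contradicts (4).

We can now order the classes so that (T1) holds. Each $d^a$ is then a $p$-move for every positive $p$. Indeed, the left side of (3) is at least $\|B_c-B_a\|_p^2$ if $c<a$, and at least $\|B_c-B_{a+1}\|_p^2$ if $c>a+1$. Put $D_{ab}=(d^a)^TBd^b$ and $E_{ab}=(d^a)^TCd^b$. All $D_{ab}$ are nonzero, and $D_{aa}>0$.

*Step 3: $D_{a,a+1}>0$.* Suppose not. To lighten the notation, call the three consecutive classes $1,2,3$. Put

$$x=B_{12},\qquad u=B_{22}-B_{12}\ge0,\qquad\eta=B_{23}-B_{22}\ge0 .$$

The inequalities $D_{11}>0$, $D_{22}>0$ and $D_{12}<0$ read

$$B_{11}>x-u,\qquad B_{33}>B_{22}+2\eta,\qquad B_{13}>x+\eta .$$

The last two imply

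$$E_{22}=C_{22}-2C_{23}+C_{33}>2\eta^2,\qquad E_{12}=C_{23}-C_{22}-C_{13}+C_{12}<2u\eta .$$

Let $\alpha=C_{13}-C_{12}$ and $\beta=C_{12}-C_{11}$, so that $\alpha>2x\eta$ and $0\le\beta\le x^2$. The vector $d=\alpha d^1-\beta d^2$ satisfies $(Cd)_1=0$ and

$$d^TCd\ \ge\ \alpha^2E_{11}-4\alpha\beta u\eta+2\beta^2\eta^2,\qquad E_{11}=C_{11}-2x^2+(x+u)^2 .$$

- If $x\ge u$, then $E_{11}>2u^2$. Hence $d^TCd>2(\alpha u-\beta\eta)^2\ge0$.
- If $x<u$, then $E_{11}\ge u^2+2xu-x^2$ and $2\beta\eta\le x\alpha$. Hence $d^TCd\ge\alpha^2(u^2-x^2)>0$.

Column 1 is nonzero, since $B_{13}>0$. By Lemma 3b, $\Delta(p^{1,\varepsilon},d)<0$. So (H2) holds with the moves $d^1$ and $-d^2$, a contradiction.

*Step 4: (T2) and (T3).* If some $D_{ab}$ with $a<b$ is negative, choose one with $b-a$ minimum. By Step 3, $b-a\ge2$. Then $d^{a+1},d^a,d^b$ satisfy (H1). Hence all $D_{ab}$ are positive, which gives (T2).

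If (T3) fails, then by continuity it fails at a positive rational $p$. In that case (H2) holds with the moves $d^1,d^1,d^2,\dots,d^{q-1}$. ∎

*Proof of Theorem 3.* Part a) is contained in Proposition 1. Part b) follows from Propositions 3 and 4. ∎

### 5.2 Two Classes

When the first inequality of (1) is an equality, the diagonal can decide the complexity.

**Proposition 5.** *If $q=2$ and $B_{12}^2=B_{11}B_{22}>0$, then $\mathrm{FIT}(B)$ is strongly NP-hard.*

*Proof.* After scaling and reordering, $B_{11}=\alpha^2$, $B_{12}=\alpha\beta$ and $B_{22}=\beta^2$, with integers $0<\alpha<\beta$. Encode a labeling by $u_i\in\{\alpha,\beta\}$. Let $U=\sum_iu_i^2$, and let $W$ be the total similarity of the unordered pairs with different labels. If every row of $S$ has off-diagonal sum $R$, then

$$v=RU-(\beta-\alpha)^2W,\qquad Q=U^2-\sum_iu_i^4=U^2-(\alpha^2+\beta^2)U+\alpha^2\beta^2n .$$

Put $U_0=2\alpha^2\beta^2n/(\alpha^2+\beta^2)$ and $\mu=1-\alpha^2\beta^2n/U_0^2$. For large $n$ we have $\frac12<\mu<1$. Completing the square gives

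$$\frac{v^2}{Q}=R^2\,\frac{\big(1-(\beta-\alpha)^2W/(RU)\big)^2}{\mu+\alpha^2\beta^2n\,(1/U-1/U_0)^2}. \tag{5}$$

The quantity squared in the numerator lies in $[0,1]$, because $v\ge0$.

Let $G$ have an even number $g$ of vertices. Take $n=4g(\alpha^2+\beta^2)$ and $R=n^5$. Divide the objects into one group of size 2 for each vertex, and two large groups of sizes $4g\beta^2-g$ and $4g\alpha^2-g$. Objects in the groups of adjacent vertices have similarity 1, and all other similarities between groups are 0. Within each group, use the constant similarity that makes the row sums equal to $R$. It is at least $R/n$.

We have $U=U_0$ exactly when class 1 has $4g\beta^2$ objects. The unions of groups of this size are those formed by the first large group and $g/2$ vertex groups. By (5), each such labeling has value $(1-O(n^{-4}))R^2/\mu$.

A labeling that splits a group has $W\ge R/n$, so its value is at most $(1-\Omega(n^{-2}))R^2/\mu$. A labeling with $U\ne U_0$ has $|U-U_0|\ge1$, so its value is at most $(1-\Omega(n^{-3}))R^2/\mu$. An optimal labeling therefore describes a bisection of $G$. Among these it minimizes $W$, which is four times the number of cut edges. Clearing denominators keeps all numbers polynomially bounded. ∎

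*Proof of Theorem 2.* The vector $d=e_2-e_1$ is a $p$-move for every $p$, and

$$d^TBd=B_{11}+B_{22}-2B_{12},\qquad\Delta(p,d)=(p_1+p_2)^2\big(B_{12}^4-B_{11}^2B_{22}^2\big).$$

If the second inequality of (1) fails, then (H1) holds. If the first fails, then $d^TBd>0$ and (H2) holds. In both cases Proposition 3 applies.

If (1) holds, then so do (T1)–(T3), and (T3) is strict when the first inequality is. Proposition 1 thus leaves only $\mathrm{FIT}(B)$ with $B_{12}^2=B_{11}B_{22}$. If this number is positive, Proposition 5 applies. Otherwise $B_{11}=B_{12}=0$, and the problem is ADCLUS(1), which is solvable in polynomial time by [10, Proposition 16]. ∎

### 5.3 0–1 Templates

*Proof of Theorem 1.* The case $q=2$ follows from Theorem 2. Let $q\ge3$, and note that $C=B$.

Suppose first that $B_{rr}=1$ for some $r$. Two rows agree in column $r$. Let $d$ be the move given by Lemma 3a, and let $p=p^{r,\varepsilon}$. If $d^TBd<0$, then (H1) holds, so assume $d^TBd\ge0$.

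The vector $Bd$ is nonzero and has a zero entry, so it is not constant. Since the $p$-moves span the vectors with sum zero, some $p$-move $d'$ has $d^TBd'\ge1$. As $|(Bd')_r|\le1$ and $d'^TBd'\ge-2$, we get

$$\Delta(e_r,\,2d+d')=(Bd')_r^2-\big(4d^TBd+4d^TBd'+d'^TBd'\big)\le1-(4-2)<0 .$$

There are finitely many possible $d'$. Hence $\Delta(p,2d+d')<0$ for small $\varepsilon$, and (H2) holds.

Suppose now that the diagonal of $B$ is zero. Then $B$ is the adjacency matrix of a loopless graph $H$ with at least one edge. Given a graph $G$ with $f$ vertices, form an anchored instance with $p=\mathbf 1$, $K=f^3$ and $N=f^{11}$. The free objects are the vertices of $G$, with similarity $K$ on edges and 0 on non-edges. Each has similarity $\frac12$ to every anchor. For this profile, $L(\sigma)$ contains all classes.

Let $\nu(t)$ be the number of edges of $G$ that $t$ maps to edges of $H$. Lemma 2 applies with $\gamma=0$ and $Y=2K\nu(t)$, and gives

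$$v^2/Q=Q_0+4f^3\nu(t)+O(f^2).$$

By Lemma 1, an optimal labeling maximizes $\nu$. If $H$ is bipartite, the maximum of $\nu$ is the size of a maximum cut of $G$. Otherwise, deciding whether it equals the number of edges of $G$ is NP-complete [11]. ∎

## 6 Application to Additive Clustering

For a symmetric nonnegative matrix $S$, the problem with $m$ clusters is

$$\mathrm{ADCLUS}(m)\qquad\min_{x^1,\dots,x^m\in\{0,1\}^n,\ w\ge0}\ \sum_{i<j}\Big(s_{ij}-\sum_{h=1}^mw_hx_i^hx_j^h\Big)^2 .$$

Our reduction forces one cluster to absorb a large constant, so that another must fit a signed matrix. Vandaele [16] uses this principle for rank-2 nonnegative matrix factorization. The encoding of cliques by large negative entries follows the biclique reduction of Gillis and Glineur [9].

*Proof of Theorem 4.* Let $G$ have $g$ vertices and clique number $\omega\ge2$. Extend its vertex set to a set $V$ of $N=g^9$ objects. Put $T_{ij}=1$ on the edges of $G$, $T_{ij}=-g^2$ on its non-edges, and $T_{ij}=0$ on the other pairs of $V$. Summing over unordered pairs, $\sum|T_{ij}|\le g^4/2$ and $\sum T_{ij}^2\le g^6$.

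Let $K=(m+2)g^4$, and set $s_{ij}=K+T_{ij}$ on $V$. Add $m-2$ disjoint pairs of new objects, each pair with similarity $K$. All other similarities are zero.

Taking $V$ and the new pairs as clusters of weight $K$ gives a loss of at most $g^6$. In an optimal solution, every residual is therefore at most $g^3$ in absolute value. So every pair of positive similarity lies in a cluster of weight greater than $g^3$, and such a cluster contains no pair of zero similarity.

It follows that each new pair is itself a cluster, and that the two remaining clusters cover all pairs of $V$. One of these two contains $V$. Otherwise each would miss an object of $V$, and a pair including the missed objects would be uncovered. The optimal loss is thus

$$\min_{X\subseteq V,\ w_0,w\ge0}\ \sum_{\{i,j\}\subseteq V}\big(K+T_{ij}-w_0-wx_ix_j\big)^2, \tag{6}$$

where $x$ is the indicator vector of $X$.

Let $T(X)$ be the sum of $T$ over the pairs of $X$. Put $\pi_X=\binom{|X|}2$ and $\mu=T(V)/\pi_V$. For fixed $X$, linear regression with a nonnegative slope gives the loss $\sum(T_{ij}-\mu)^2-\Gamma(X)$, where

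$$\Gamma(X)=\frac{\max\{0,\,T(X)-\mu\pi_X\}^2}{\pi_X(1-\pi_X/\pi_V)},$$

and $\Gamma(X)=0$ if $\pi_X\in\{0,\pi_V\}$. Outside these two trivial cases the denominator is at least $\frac12$, and $|T(X)-\mu\pi_X|\le g^4$. The slope is therefore at most $2g^4$ and the intercept at least $K-3g^4$, so the constraint $w_0\ge0$ is satisfied.

For $0<\pi_X<\pi_V$ we have

$$\Gamma(X)=\frac{\max\{0,T(X)\}^2}{\pi_X}+O(g^8/N).$$

If $\pi_X<N-1$, this follows from $\pi_X/\pi_V=O(1/N)$. Otherwise both $\pi_X$ and $\pi_V-\pi_X$ are at least $N-1$, and both sides are $O(g^8/N)$.

Finally, $T(X)>0$ only if the vertices of $G$ in $X$ form a clique. In that case $T(X)\le\min\{\pi_X,\binom\omega2\}$, and all three numbers are equal when $X$ is a maximum clique. Hence $\max_X\Gamma(X)=\binom\omega2+O(1/g)$, and the optimal loss determines $\omega$. ∎

Since (6) fits one cluster and a constant, the proof also shows that ADCLUS(1) becomes strongly NP-hard when an additive constant is included in the model.

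## 7 Discussion: Examples and Limitations

### 7.1 Examples

Index the classes by a set $I$ of consecutive positive integers, and let $B_{ab}=ab-1$. This template is nondegenerate and satisfies (T1) and (T2). For $p$ in the unit simplex and $d$ with sum zero, put $m_j=\sum_ap_aa^j$ and $\delta_j=\sum_ad_aa^j$. From $C_{ab}=a^2b^2-2ab+1$ we obtain

$$\Delta(p,d)=2(\delta_2m_1-\delta_1m_2)^2-\delta_2^2+2\delta_1^2 .$$

*Example 1.* Let $I=\{q,\dots,2q-1\}$. Normalize a nonzero $d\in\mathcal D$ by $\delta_1=1$; then $\delta_2\ge2q+1$. Every $a\in I$ has $a\ge2$ and $\delta_2-a\ge2$, so $a(\delta_2-a)\ge\delta_2$. Hence $\Delta(p,d)\ge\delta_2^2+2>0$. Both problems thus have polynomial templates with any number of classes.

For $q\ge3$ the function $\sqrt{p^TCp}$ of this example is not concave. The matrix $C$ has two positive eigenvalues, so for each interior point $p$ of the simplex some $y$ satisfies $y^TCp=0<y^TCy$. The direction $d=y-(\mathbf 1^Ty)p$ has sum zero and $\Delta(p,d)<0$. Full concavity would therefore be too strong a condition in Theorem 3.

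*Example 2.* Let $I=\{1,2,3\}$, so that

$$B=\begin{pmatrix}0&1&2\\1&3&5\\2&5&8\end{pmatrix}.$$

Only this order satisfies (T1), and $\Delta(e_3,e_2-e_1)=-7$. Both problems are strongly NP-hard. Yet every two-class principal submatrix is polynomial, by Theorem 2.

### 7.2 Limitations

For $q\ge3$ our classification has two gaps.

- Degenerate templates other than 0–1 templates are covered only when Proposition 1 or Proposition 3 applies.
- For $\mathrm{FIT}(B)$, we do not classify the templates that satisfy (T1)–(T3) without (T3) being strict. Theorem 2 shows that both easy and hard cases occur on this boundary already for two classes.

## 8 Conclusion

Unless P = NP, the polynomial solvability of one-cluster additive clustering extends neither to another 0–1 template nor to a second cluster. It does extend to graded templates. For nondegenerate templates with the diagonal fitted, monotonicity, supermodularity and concavity along monotone directions are necessary as well as sufficient.

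Besides the gaps of Sect. 7.2, two questions remain.

- Our reductions use weighted similarities. Which templates remain hard when $S$ is a 0–1 matrix?
- The algorithm enumerates $O(n^{q-1})$ vectors of class sizes. Can the exponent of $n$ be made independent of $q$?
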